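\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{{\cal F}}
\newcommand{\D}{{\cal D}}
\newcommand{\M}{{\cal M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}
\title{An exact local approach to the faces of the marginal cone in discrete loglinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a discrete loglinear model, the smallest face of the marginal cone containing the data vector determines whether the maximum likelihood estimate (mle) exists and which cells receive probability zero. Massam and Wang (2015) showed that induced submodels yield a face containing the data vector. They observed in simulations, without proof, that it is usually the smallest one.

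Our first contribution is to make their approach exact. For any hierarchical model and any data, we construct disjoint submodels which yield the smallest face. Suppose that there are $p$ variables, that each enters at most $d$ parameters, and that the local conditional probabilities are bounded below. We prove that if the sample size $N$ exceeds a constant multiple of $d$, whatever the value of $p$, then with probability at least $1-\alpha$ each submodel has radius $O(\log(p/\alpha)/N)$ and at most $(p/\alpha)^{1/5}$ cells. The smallest face is then found in polynomial time, with no restriction on the treewidth.

Our second contribution is to show that both orders are optimal. On the square lattice, a radius of order $(\log p)/N$ is necessary. There are also graphical models of bounded degree, with $d\le 6N+1$, for which all the submodels on up to a fixed fraction of the variables, taken together, miss the smallest face.
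\end{abstract}

\section{Introduction}
Let $X=(X_v,\,v\in V)$ be a vector of $p$ categorical variables, to which we fit a hierarchical loglinear model from $N$ observations. The likelihood is
$$L(\theta)=\exp\{\langle\theta,t\rangle-Nk(\theta)\},$$
where $t$ collects the relevant marginal counts. The vector $(N,t)$ lies in a polyhedral cone $C$, the marginal cone. By Eriksson et al. (2006) and Fienberg and Rinaldo (2012), the maximum likelihood estimate (mle) exists exactly when this vector is interior to $C$. Otherwise, inference depends on the smallest face of $C$ containing it. That face gives the support of the extended mle, and its dimension gives the number of estimable parameters.

The linear programs of Geyer (2009) and Fienberg and Rinaldo (2012) find this face, as does the numerical method of Eck and Geyer (2021). These methods work with the whole table, whose size is exponential in $p$. Eriksson et al. (2006) decide existence in polynomial time when the treewidth is bounded, a condition which excludes large square lattices. Bogdan et al. (2022) give, for several families, sample sizes beyond which the mle exists with high probability.

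For large models, Massam and Wang (2015, Theorem 3.1) proposed to compute faces in the submodels induced by small sets $A_1,\ldots,A_k\subset V$, and proved that their intersection is a face of $C$ containing the data vector. Their theorem does not say when this face is the smallest one. In particular, if all the local faces are trivial, nothing can be concluded. Wang, Rauh and Massam (2019) extended this outer approximation to hierarchical models and added an inner approximation, obtained by completing separators. When the two happen to agree, the face is known. Both papers report that the outer approximation is exact in most simulations. To our knowledge, no guarantee of this has been proved except for splittings along complete separators.

Our first contribution is such a guarantee. In Theorem \ref{exact}, we use the local conditional likelihoods to select disjoint sets $W_1,\ldots,W_k$, and we show that they give the smallest face for every data set. The question is then whether these sets are small. Our main result, Theorem \ref{main}, shows that they are, with high probability, as soon as $N$ is a constant multiple of the largest number $d$ of parameters in a local conditional model. This requirement does not involve $p$, so it covers the sparse tables for which the mle does not exist. It follows that the original method, applied to balls of radius $O((\log p)/N)$, is itself exact with high probability. We assume no decay of correlations, and the data need not come from the fitted model.

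Our second contribution concerns the limits of the local approach. Theorem \ref{radius} shows that the order $(\log p)/N$ of the radius cannot be reduced. Theorem \ref{nonlocal} shows that the order $d$ of the sample size cannot be reduced either. With $N$ about $d/6$, even submodels of size proportional to $p$ may leave exponentially many spurious cells in the face.

Section 2 fixes the notation. Section 3 gives the exact splitting, and Section 4 studies it for random data. The longer proofs are in the Appendix.

\section{Preliminaries}
\subsection{Hierarchical loglinear models and their submodels}
Our notation is close to that of Massam and Wang (2015). The variable $X_v$ takes values in a finite set $I_v$ with at least two elements, one of which is called $0$. We write $I_A=\prod_{v\in A}I_v$ and $I=I_V$. The generating class $\D$ is a family of nonempty subsets of $V$ which contains the singletons and is closed under taking nonempty subsets. Its two-element members are the edges of a graph $G$. The model is graphical if $\D$ consists of all the cliques of $G$. We write $G_A$ for the subgraph induced by $A$, $B(v,R)$ for the set of vertices at distance at most $R$ from $v$, and $\M_v=B(v,1)$.

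For $j\in I$, let $S(j)=\{v:j_v\ne0\}$ and
$$f_j(x)=\prod_{v\in S(j)}\one(x_v=j_v),\qquad x\in I.$$
These functions form a basis of $\R^I$, with $f_0=1$. The parameters of the model are indexed by $J=\{j:S(j)\in\D\}$. The submodel induced by $A\subset V$ corresponds to the space
$$\Omega_A=\mbox{span}\{1,\ f_j:\ j\in J,\ S(j)\subset A\}.$$
The parameters of the conditional distribution of $X_v$ given the other variables are indexed by $J_v=\{j\in J:v\in S(j)\}$. We set $d=\max_v|J_v|$. For a binary graphical model on a triangle-free graph, $d$ is the maximum degree plus one. Counting only the $j\in J_v$ with $|S(j)|\le2$ gives $\sum_{u\in\M_v}(|I_u|-1)\le d$. Hence
\begin{equation}\label{size}
|\M_v|\le d,\qquad |I_{\M_v}|\le 2^d.
\end{equation}

\subsection{Facial sets}
Let $x^{(1)},\ldots,x^{(N)}\in I$ be the observations, with $N\ge1$. The marginal cone $C$ is generated by the vectors $\tilde f(x)=(1,(f_j(x))_{j\in J})$, $x\in I$, and $(N,t)=\sum_n\tilde f(x^{(n)})$. A face is described by its facial set, the set of cells $x$ for which it contains $\tilde f(x)$.

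A valid linear inequality for $C$ is the same thing as a nonnegative function $g\in\Omega_V$. The face that it defines contains the data vector if and only if $g$ vanishes at every observation. We therefore set
\begin{align*}
K_A&=\{g\in\Omega_A:\ g\ge0,\ g(x^{(n)})=0\mbox{ for all }n\},\\
\F_A&=\{x\in I:\ g(x)=0\mbox{ for all }g\in K_A\}.
\end{align*}
Then $\F_V$ is the facial set of the smallest face containing the data vector, and the mle exists if and only if $\F_V=I$. The set $\F_A$ is the corresponding facial set of the submodel on $A$, extended to the whole table. The following facts are standard.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(1.)] If $A\subset B$, then $\F_B\subset\F_A$.
\item[(2.)] Some $g_A\in K_A$ has zero set exactly $\F_A$.
\item[(3.)] If $g\in\Omega_V$ vanishes at the observations and is nonnegative on $\F_V$, then it vanishes on $\F_V$.
\end{enumerate}
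\end{lemma}
\pf The first claim follows from $K_A\subset K_B$. For the second, choose for each $x\notin\F_A$ an element of $K_A$ which is positive at $x$, and add these elements. For the third, $g+cg_V\in K_V$ when $c$ is large enough. $\square$
\medskip

In this notation, Theorem 3.1 of Massam and Wang (2015) says that $\bigcap_l\F_{A_l}$ is a facial set containing $\F_V$.

\begin{remark}
That paper omits the leading coordinate $1$ from the generators of $C$, and so retains only the faces through the zero cell. This amounts to appending the zero cell to the data, which can only shrink the set $W$ defined below. Theorems \ref{exact} and \ref{main} therefore hold under either convention.
\end{remark}

\section{The smallest face containing the data vector $t$}
\subsection{Separated vertices}
Let $x^{v\to a}$ denote the cell $x$ with its $v$-th coordinate replaced by $a$.

\begin{definition}
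A vertex $v\in A$ is separated in $A$ if there is a nonzero function $h=\sum_{j\in J_v,\,S(j)\subset A}h_jf_j$ such that every observation $x$ satisfies
\begin{equation}\label{sep}
h(x)\le h(x^{v\to a})\quad\mbox{for all }a\in I_v.
\end{equation}
\end{definition}

Condition \eqref{sep} says that the conditional likelihood of $X_v$ in the submodel on $A$ never decreases in the direction $-h$. This is separation in the sense of Albert and Anderson (1984), with rank deficiency included. It can be tested with at most $2d$ linear feasibility problems in at most $d$ unknowns, one for each normalization $h_j=\pm1$.

Start from $A=V$. As long as some $v\in A$ is not separated in $A$, remove it. We call the set $W$ which remains the \emph{core} of the data. A similar removal, based on degrees instead of data, is used for Gaussian models by Gross and Sullivant (2018). A vertex which is separated in a set is separated in every larger set. By induction on the removals, it follows that
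\begin{equation}\label{core}
\mbox{if every $v\in B$ is separated in $B$, then }B\subset W.
\end{equation}
Thus $W$ is the largest set with this property, and the order of the removals is irrelevant.

\subsection{An exact splitting of the global model}
\begin{theorem}\label{exact}
For any hierarchical model and any data, let $W_1,\ldots,W_k$ be the vertex sets of the connected components of $G_W$. Then
$$K_V=K_{W_1}+\cdots+K_{W_k},\qquad \F_V=\bigcap_{l=1}^k\F_{W_l}.$$
The smallest face containing the data vector is defined by $\sum_lg_{W_l}$. The mle exists if and only if it exists in each of these submodels, and in particular it exists if $W=\emptyset$. Moreover, $\bigcap_{A\in{\cal A}}\F_A=\F_V$ for any collection ${\cal A}$ such that each $W_l$ lies in a member of ${\cal A}$.
\end{theorem}
\pf Let $g=c_0+\sum_{j\in J}c_jf_j\in K_V$, and let $B$ be the union of the sets $S(j)$ with $c_j\ne0$. For $v\in B$, the function $h=\sum_{j\in J_v}c_jf_j$ is nonzero, and $g-h$ does not depend on $x_v$. For each observation $x$, we thus have
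$$h(x^{v\to a})-h(x)=g(x^{v\to a})-g(x)=g(x^{v\to a})\ge0.$$
So $v$ is separated in $B$, and \eqref{core} gives $B\subset W$.

Each $S(j)$ with $c_j\neq0$ is a clique of $G_W$ and lies in a single component. We can therefore write $g=c_0+\sum_lg_l$ with $g_l\in\Omega_{W_l}$. The $g_l$ depend on disjoint sets of variables, so $0=\min g=c_0+\sum_l\min g_l$. Hence $g=\sum_l(g_l-\min g_l)$. The terms of this sum are nonnegative and add up to zero at each observation, so the $l$-th term is in $K_{W_l}$. This proves $K_V\subset\sum_lK_{W_l}$, and the reverse inclusion is clear. The other statements follow from this equality and Lemma \ref{basic}. $\square$

\begin{remark}\label{cost}
The face can be computed exactly in time polynomial in $p$, $d$, $N$ and $\max_l|I_{W_l}|$. The core requires at most $p^2$ separation tests. For each cell $x$ of $I_{W_l}$, one linear program decides whether some $g\in K_{W_l}$ has $g(x)\ge1$, and this gives $\F_{W_l}$ and $g_{W_l}$. The dimension of the face is the rank of $E[\tilde f(Y)\tilde f(Y)^t]$, where $Y$ is uniform on $\F_V$. By Theorem \ref{exact}, the $Y_{W_l}$ and the $Y_v$, $v\notin W$, are independent. Each entry of this matrix is therefore a product of local averages.
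\end{remark}

\section{Asymptotic properties of the local approach}
\subsection{The size of the local models}
We now take the data to be random, and we make one assumption.
\begin{enumerate}
\item[(A)] The observations are independent, and there is $\eps>0$ such that each of them satisfies, almost surely,
$$P(X_D=x_D\mid X_{V\setminus D})\ge\eps\quad\mbox{for all }D\in\D,\ x_D\in I_D.$$
\end{enumerate}
Necessarily $2^{|D|}\le|I_D|\le1/\eps$ for $D\in\D$, and so $\eps\le1/2$.

For example, suppose that the data follow the model, that $|I_v|\le q$ and $\sum_{j\in J_v}|\theta_j|\le b$ for all $v$, and that $|D|\le r$ for all $D\in\D$. Each one-variable conditional probability is then at least $e^{-b}/q$. By the chain rule, (A) holds with $\eps=(e^{-b}/q)^r$, which depends on neither $p$ nor $d$.

\begin{theorem}\label{main}
Consider any hierarchical model. Assume that (A) holds and that
\begin{equation}\label{N}
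N\ge\frac{10\,d}{\eps}\log\frac e\eps .
\end{equation}
For $0<\alpha<1$, let
$$\tau=\frac{2\log(p/\alpha)}{\eps N}.$$
With probability at least $1-\alpha$, every component $W_l$ of the core lies in a ball of radius $3\tau$ and satisfies
$$|I_{W_l}|\le\eps^{-d\tau}\le(p/\alpha)^{1/5}.$$
On this event, the following hold.
\begin{enumerate}
\item[(1.)] For every $R\ge3\tau$, we have $\bigcap_{v\in V}\F_{B(v,R)}=\F_V$.
\item[(2.)] The smallest face containing the data vector, an inequality defining it and its dimension are computed in time bounded by a fixed polynomial in $p$, $N$ and $1/\alpha$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{pmain}. The probability $\alpha$ concerns only the size of the submodels, since the answer given by Theorem \ref{exact} is always correct.

\begin{remark}
The theorem applies well below the sample size at which the mle begins to exist. Under (A), a given variable is $0$ in all the observations with probability at least $\eps^N$, conditionally on the other variables. If $N\le\log p/(2\log(1/\eps))$, the face is therefore proper with probability at least $1-e^{-\sqrt p}$. For fixed $d$ and $\eps$, we may keep $N$ constant and let $p$ go to infinity.
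\end{remark}

\subsection{Optimality of the radius and of the sample size}
We first consider the four-neighbour lattice, the model used in the experiments of Massam and Wang (2015).

\begin{theorem}\label{radius}
Consider the binary graphical model on the $\sqrt p\times\sqrt p$ lattice. Assume that (A) holds, that $N\ge3$, and that
$$L=\Big\lfloor\frac{\log p}{24N\log(1/\eps)}\Big\rfloor\ge2.$$
With probability tending to $1$ as $p\to\infty$, uniformly under these conditions, there is a cell outside $\F_V$ which belongs to $\F_A$ for every $A$ that has diameter less than $2L$ in $G$ or has fewer than $4L$ vertices.
\end{theorem}
The proof is in Section \ref{pradius}. For fixed $\eps$, balls of radius of order $(\log p)/N$ are thus necessary on the lattice, and under \eqref{N} they are sufficient.

We turn to condition \eqref{N}. For uniform binary data on a triangle-free graph, we can take $\eps=1/4$, and \eqref{N} holds when $N\ge96d$. If this constant is made small enough, the local approach can fail completely.

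\begin{theorem}\label{nonlocal}
For every sufficiently large $N$, there are $\gamma>0$ and a sequence of triangle-free graphs, with maximum degree at most $6N$ and with $p\to\infty$, having the following property. Fit the binary graphical model to $N$ independent uniform observations. Then, with probability tending to $1$, the set
$$\bigcap_{A\subset V,\ |A|\le\gamma p}\F_A$$
contains at least $2^{\gamma p}$ cells which are not in $\F_V$.
\end{theorem}
The proof is in Section \ref{pnonlocal}. Since all the sets of size at most $\gamma p$ are used, choosing the submodels after seeing the data does not help.

\section{Conclusion}
Induced submodels give the smallest face containing the data vector whenever they cover the components of the core. Under a lower bound on the local conditional probabilities, order $d$ observations make these components small enough for an exact computation in polynomial time. For fixed $\eps$, neither this sample size nor the radius $(\log p)/N$ can be improved in order over the class of graphical models. We have not optimized the constants or the dependence on $\eps$, and \eqref{N} is conservative for small tables. For those, Theorem \ref{exact} still applies, and the size of the components can be read from the data.

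\section{Appendix}
\subsection{Proof of Theorem \ref{main}}\label{pmain}
We call $(x_u^{(1)},\ldots,x_u^{(N)})$ the column of $u$. For $v\in V$, $j\in J_v$ and $s=\pm1$, define the affine space
$${\cal H}(v,j,s)=\Big\{\sum_{j'\in J_v}h_{j'}f_{j'}:\ h_j=s,\ \ h_{j'}=0\mbox{ whenever }S(j')\supsetneq S(j)\Big\}.$$
Let ${\cal E}(v,j,s)$ be the event that some $h\in{\cal H}(v,j,s)$ satisfies \eqref{sep} at all the observations. This event depends only on the columns of $\M_v$. If $v$ is separated in $V$, then one of these at most $2d$ events occurs. Indeed, take $j$ with $S(j)$ maximal among the nonzero coefficients of $h$, and divide $h$ by $|h_j|$.

We need two lemmas. The first uses the compression argument of Floyd and Warmuth (1995) and Calafiore and Campi (2006). It requires randomness only in the columns of $S(j)$, not in all of $\M_v$. This is what keeps the exponent $1/5$ independent of $d$.

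\begin{lemma}\label{onevertex}
Let $N\ge d$. Conditionally on all the columns outside $D=S(j)$, the event ${\cal E}(v,j,s)$ has probability at most
$$\rho=\binom Nd(1-\eps)^{N-d}.$$
\end{lemma}
\pf All probabilities in this proof are conditional on the columns outside $D$. The observations remain independent under this conditioning.

Fix $h\in{\cal H}={\cal H}(v,j,s)$ and a value of $x_{V\setminus D}$. Expand $x_D\mapsto h(x_D,x_{V\setminus D})$ in the basis $\{f_i:S(i)\subset D\}$. Only the $j'$ with $j'_D=j_D$ contribute to the coefficient of $f_j$. Apart from $j$ itself, they have $S(j')\supsetneq D$, so this coefficient is $s\ne0$. Since $v\in S(j)$, the function depends on $x_v$, and some value of $x_D$ violates \eqref{sep}. By (A), each observation satisfies \eqref{sep} for this fixed $h$ with probability at most $1-\eps$.

For $T\subset\{1,\ldots,N\}$, consider the polyhedron of those $h\in{\cal H}$ which satisfy \eqref{sep} at the observations in $T$. When it is nonempty, let $h^T$ be its unique point with coefficient vector of least Euclidean norm. Suppose that ${\cal E}(v,j,s)$ occurs, and let $h^*=h^{\{1,\ldots,N\}}$. By the Karush--Kuhn--Tucker conditions in ${\cal H}$, the gradient of the squared norm at $h^*$ is a nonnegative combination of inner normals of active constraints. By Carath\'eodory's theorem, at most $\dim{\cal H}<d$ of them are needed. These conditions are also sufficient for optimality, so $h^*=h^T$ for some $T$ with $|T|=d$.

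For a fixed $T$, the function $h^T$ is determined by the observations in $T$. The probability that it exists and satisfies \eqref{sep} at the other $N-d$ observations is at most $(1-\eps)^{N-d}$. Summing over $T$ proves the lemma. $\square$
\medskip

Write $\M(D)=\bigcup_{u\in D}\M_u$. A \emph{chain} of length $m$ is a sequence of triples $(v_i,j_i,s_i)$, $1\le i\le m$, with $j_i\in J_{v_i}$ and $s_i=\pm1$, such that each $v_i$ with $i>1$
\begin{itemize}
\item lies outside $\M(S(j_1))\cup\cdots\cup\M(S(j_{i-1}))$, and
\item is at distance at most $3$ from one of $v_1,\ldots,v_{i-1}$.
\end{itemize}
The vertices of a chain are distinct. We say that the chain occurs if all the events ${\cal E}_i={\cal E}(v_i,j_i,s_i)$ occur. Bounding random components through sparse connected subsets is a device due to Beck (1991) and Alon (1991).

\begin{lemma}\label{chain}
Under (A) and \eqref{N}, the probability that some chain of length $m$ occurs is at most $p\,e^{-\eps Nm/2}$.
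\end{lemma}
\pf Fix a chain. For $i>1$, the condition $v_i\notin\M(S(j_1))$ means that $\M_{v_i}\cap S(j_1)=\emptyset$. So ${\cal E}_2,\ldots,{\cal E}_m$ are determined by the columns outside $S(j_1)$. Applying Lemma \ref{onevertex}, and then repeating the argument for $j_2,j_3,\ldots$, we get
$$P({\cal E}_1\cap\cdots\cap{\cal E}_m)\le\rho\,P({\cal E}_2\cap\cdots\cap{\cal E}_m)\le\cdots\le\rho^m.$$

This intersection depends only on the unordered set of triples, so it is enough to count such sets. Join two vertices if their distance in $G$ is at most $3$. By \eqref{size}, the resulting graph has degrees at most $d^3$, and $\{v_1,\ldots,v_m\}$ is connected in it. There are at most $4^{m-1}$ rooted plane trees on $m$ vertices, and each has at most $p\,d^{3(m-1)}$ embeddings in this graph. There are at most $2d$ choices of $(j,s)$ at each vertex. The required probability is thus at most $p(8d^4\rho)^m$.

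Put $y=\eps N/d$ and $\lambda=\log(e/\eps)$, so that $y\ge10\lambda>16$. We have $\log(8d^4)\le5d/2$ and $\rho\le(eN/d)^de^{-\eps N+d/2}$. Also $3+\log y\le2y/5$ for $y\ge16$. Hence
$$\log(8d^4\rho)\le d(3+\lambda+\log y-y)\le-dy/2=-\eps N/2.\qquad\square$$

\noindent{\bf Proof of Theorem \ref{main}.} By Lemma \ref{chain}, with probability at least $1-\alpha$, no chain of length $\lfloor\tau\rfloor+1$ occurs. We work on this event. Every $v\in W$ is separated in $V$, so we can choose for it a triple $(v,j,s)$ whose event occurs.

Take a component $W_l$ and any $v_1\in W_l$. Given $v_1,\ldots,v_i$ and their triples, let $Y_i=\M(S(j_1))\cup\cdots\cup\M(S(j_i))$. If $W_l\not\subset Y_i$, then, as $W_l$ is connected, we can choose $v_{i+1}\in W_l\setminus Y_i$ adjacent to $Y_i$. Because $\M(S(j))\subset B(v,2)$ for $j\in J_v$, this procedure builds a chain which occurs. It must stop after $m\le\tau$ steps, with $W_l\subset Y_m$. It follows that
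$$W_l\subset B(v_1,3(m-1)+2)\subset B(v_1,3\tau).$$
By \eqref{size}, $|I_{\M(D)}|\le2^{d|D|}\le\eps^{-d}$ for $D\in\D$. Using \eqref{N}, we obtain
$$|I_{W_l}|\le\eps^{-d\tau}=(p/\alpha)^{2d\log(1/\eps)/(\eps N)}\le(p/\alpha)^{1/5}.$$
Statement (1.) now follows from Theorem \ref{exact}. Statement (2.) follows from Remark \ref{cost}, since $d\le N$. $\square$

\subsection{Proof of Theorem \ref{radius}}\label{pradius}
Let $I_v=\{0,1\}$. Let $\Gamma$ be the boundary of a lattice square of side $L$. It is an induced cycle with $4L$ vertices, and its diameter in $G$ is $2L$. Let $\partial\Gamma$ be the set of vertices outside $\Gamma$ and adjacent to it, so that $|\Gamma\cup\partial\Gamma|\le12L$. Split $\Gamma$ into three nonempty arcs, numbered $0,1,2$. We say that $\Gamma$ is \emph{marked} if, for each $n$, the observation $x^{(n)}$ equals $1$ on the arc numbered $n$ modulo $3$ and equals $0$ on the rest of $\Gamma\cup\partial\Gamma$.

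By (A) and the chain rule, given all the other columns, $\Gamma$ is marked with probability at least $\eps^{12LN}\ge p^{-1/2}$. The lattice contains $\lfloor\sqrt p/(L+3)\rfloor^2$ disjoint copies of $\Gamma\cup\partial\Gamma$. The probability that none is marked is at most
$$\exp\big(-p^{-1/2}\lfloor\sqrt p/(L+3)\rfloor^2\big),$$
which tends to $0$ because $L\le\log p$. Fix a marked $\Gamma$, and let $y$ equal $0$ on $\Gamma$ and $x^{(1)}$ elsewhere.

We first show that $y\notin\F_V$, using a cycle inequality of Barahona and Mahjoub (1986). Let $E_1$ consist of the three edges of $\Gamma$ between different arcs, and let $E_2$ consist of its other edges. Put
$$g(x)=\sum_{uv\in E_1}\one(x_u=x_v)+\sum_{uv\in E_2}\one(x_u\ne x_v)-1.$$
The number of changes of value around a cycle is even, so the two sums cannot both vanish, and $g\ge0$. At each observation $g=0$, while $g(y)=2$. Hence $y\notin\F_V$.

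Any set $A$ in the statement misses some $w\in\Gamma$. It is thus enough to show that $g(y)=0$ for every $g\in K_{V\setminus\{w\}}$. Let $u_1,\ldots,u_{4L-1}$ be the path $\Gamma\setminus\{w\}$. On the cells which vanish on $\partial\Gamma$, we can write
$$g(x)=g'(x_{\Gamma\setminus\{w\}})+g''(x_{V\setminus(\Gamma\cup\partial\Gamma)}),$$
where $g'$ is a sum of functions on the edges of the path. Every observation minimizes both $g'$ and $g''$.

If two minimizers of $g'$ agree at $u_i$, exchanging their parts after $u_i$ preserves the sum of their values, and so produces two minimizers. An edge meets at most two arcs and $N\ge3$, so for each $i$ some observation vanishes at both $u_i$ and $u_{i+1}$. By induction on $i$, there is a minimizer which vanishes on $u_1,\ldots,u_i$. Hence the zero configuration minimizes $g'$, and $g(y)=g(x^{(1)})=0$. $\square$

\subsection{Proof of Theorem \ref{nonlocal}}\label{pnonlocal}
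We code the variables by $\pm1$. The columns $\xi_u\in\{\pm1\}^N$ are then independent and uniform. On a triangle-free graph, $\Omega_V$ is spanned by $1$, the $x_u$, and the products $x_ux_v$ over the edges. Throughout, $N$ is large and fixed, $[N]=\{1,\ldots,N\}$ and $\Delta=N^8$.

The graph will consist of clusters joined along an expander. On $\F_V$, almost every cluster has to copy one of the observations. A function built from the rule of Hopfield (1982) then forces these clusters to copy the same observation. Small submodels cannot detect this last constraint. Locally sparse expanders are a familiar obstruction to local relaxations in optimization (see Charikar et al., 2009).

\medskip\noindent{\bf Step 1: the expander.} For every large even $\nu$, there is a simple $\Delta$-regular graph $H$ on $\nu$ vertices in which the number $e(S)$ of edges inside a set $S$ satisfies
\begin{align}
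2e(S)&\le(2\sqrt\Delta+\Delta|S|/\nu)\,|S|&&\mbox{for all }S,\label{mix}\\
e(S)&<2|S|&&\mbox{if }1\le|S|\le\nu/\Delta^3.\label{sparse}
\end{align}
To see this, take a uniformly random simple $\Delta$-regular graph. By Friedman (2008), see also Bordenave (2020), its second adjacency eigenvalue is at most $2\sqrt{\Delta-1}+o(1)$ with probability tending to $1$. Decomposing the indicator of $S$ along the constant vector and its orthogonal complement gives \eqref{mix}.

For \eqref{sparse}, we use the random pairing of half-edges. It is simple with probability bounded away from $0$, and is then uniform (Bollob\'as, 1980). Let $s\le\nu/\Delta^3$. If a set of size $s$ spans $2s$ edges, we can select one half-edge from each and reveal their partners in turn. The probability that such a set exists is therefore at most
$$\binom\nu s\binom{\Delta s}{2s}\Big(\frac{\Delta s}{\Delta\nu-4s}\Big)^{2s}\le\Big(\frac{e^3\Delta^2s}{\nu}\Big)^s.$$
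This is at most $2^{-s}$ and tends to $0$ for fixed $s$. The sum over $s$ thus tends to $0$.

\medskip\noindent{\bf Step 2: the graph $G$.} Form a tree as follows. Take a complete binary tree of depth $h\ge1$, attach one pendant node to each leaf, and join the root to one end of a path with $\Delta$ nodes. Replace each node by a \emph{block} of $2N$ pairwise nonadjacent vertices, and join adjacent blocks completely. We call the resulting bipartite graph a \emph{cluster}. In each of the $\Delta$ path blocks, we designate one vertex as a \emph{port}.

Take one cluster for each vertex $a$ of $H$. For each edge $ab$ of $H$, add one edge, called a \emph{link}, between a port of $a$ and a port of $b$, using each port once. The resulting graph $G$ is triangle-free and has degrees at most $6N$. We write $x_{ab}$ and $\xi_{ab}$ for the variable and the column at the port of $a$ leading to $b$.

It remains to choose $h$. A block is \emph{full} if its columns span $\R^N$. A subspace of dimension $i$ contains at most $2^i$ sign vectors. Revealing the $N$ rows of a block in turn, we see that it is full with probability $\pi\ge1-2^{-N}$.

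A leaf block is \emph{active} if, both in it and in its pendant block, the first $N$ columns are $2e_k-(1,\ldots,1)$, $k\in[N]$, where the $e_k$ are the unit vectors. These columns span $\R^N$ since $N\ge3$. Any other block of the binary tree is active if it is full and has an active child. The probability $q_i$ that a block at height $i$ is active satisfies
$$q_0=2^{-2N^2},\qquad q_{i+1}=\pi q_i(2-q_i).$$
This sequence increases to the fixed point $2-1/\pi\ge1-2^{1-N}$. We fix $h=h(N)$ such that $q_h\ge1-2^{2-N}$. The size of a cluster depends only on $N$, so we can define $\gamma=\gamma(N)$ by $\gamma p=\nu/\Delta^3$.

\medskip\noindent{\bf Step 3: typical data.} For adjacent $a,b$ and for $k,l\in[N]$, put
$$\phi_{ab}(k,l)=\langle\xi_{ab},\xi_{ba}\rangle\,\xi_{ab}(k)\,\xi_{ba}(l)=\phi_{ba}(l,k).$$
Then $|\phi_{ab}(k,l)|\le N$ and $E\phi_{ab}(k,l)=\one(k=l)$. Different edges give independent variables. We call $a$ \emph{regular} if the following hold.
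\begin{enumerate}
\item[(R1)] The root block of its cluster is active and the path blocks are full.
\item[(R2)] $|\sum_{b\sim a}\phi_{ab}(k,l)-\Delta\one(k=l)|\le\Delta/8$ for all $k,l$.
\item[(R3)] On the twelve ports of any six links at $a$, all $2^{12}$ sign patterns are observed.
\end{enumerate}
By Step 2, Hoeffding's inequality and a union bound, $a$ is irregular with probability at most
$$(4+\Delta)2^{-N}+2N^2e^{-\Delta/(128N^2)}+\Delta^62^{12}(1-2^{-12})^N\le\frac1{4\Delta^3}.$$
Regularity of $a$ and of $a'$ are independent events when their distance in $H$ exceeds $2$. The size of the set $Z_0$ of irregular vertices therefore has variance $O(\nu)$. So $|Z_0|\le\nu/(2\Delta^3)$ with probability tending to $1$.

Let $T=\nu\Delta/N^2$. By Hoeffding's inequality, with probability at least $1-2N^\nu e^{-\nu N^2}$, every labelling $\sigma$ of the vertices of $H$ by $[N]$ satisfies
\begin{equation}\label{conc}
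\Big|\sum_{ab}\big(\phi_{ab}(\sigma_a,\sigma_b)-\one(\sigma_a=\sigma_b)\big)\Big|\le T,
\end{equation}
where the sum is over the edges of $H$. From now on, we assume \eqref{conc} and the bound on $|Z_0|$.

We next trim $H$, much as in Alon and Kahale (1997). Starting from $Z_0$, repeatedly add a vertex which has at least four neighbours in the current set. Let $Z$ be the final set and $U$ its complement. If $Z_0$ is empty, so is $Z$. Otherwise fewer than $|Z_0|$ vertices are added, since $|Z_0|$ additions would give a set of size $2|Z_0|$ spanning at least $4|Z_0|$ edges, contrary to \eqref{sparse}. Hence
\begin{equation}\label{U}
|Z|\le\nu/\Delta^3,\qquad\mbox{and each $a\in U$ is regular and has at most three neighbours in $Z$.}
\end{equation}
For $\sigma\in[N]^U$, let $y^\sigma$ be the cell which agrees with $x^{(\sigma_a)}$ on each cluster $a\in U$ and with $x^{(1)}$ on the clusters of $Z$. By (R1), these cells are distinct. We will show that they all belong to $\F_A$ when $|A|\le\gamma p$, and that $y^\sigma\in\F_V$ only if $\sigma$ is constant. This proves the theorem, since $N^{|U|}-N\ge2^{\gamma p}$ for large $\nu$.

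\medskip\noindent{\bf Step 4: the small submodels.} Let $|A|\le\gamma p$ and $g\in K_A$. Write $g$ as a sum of functions of single clusters and of link terms $w_{ab}x_{ab}x_{ba}$. Let $S$ be the set of $a\in U$ with $w_{ab}\ne0$ for some $b$. Each such cluster meets $A$, so $|S|\le\nu/\Delta^3$.

Suppose that $S\ne\emptyset$. By \eqref{sparse}, some $a\in S$ has at most three neighbours in $S$. By \eqref{U}, at most six of its coefficients $w_{ab}$ are then nonzero. Exchange the parts of $x^{(k)}$ and $x^{(l)}$ on the cluster $a$, and call the resulting cells $y$ and $y'$. We have
\begin{align*}
0&\le g(y)+g(y')-g(x^{(k)})-g(x^{(l)})\\
&=-\sum_{b\sim a}w_{ab}\big(\xi_{ab}(k)-\xi_{ab}(l)\big)\big(\xi_{ba}(k)-\xi_{ba}(l)\big).
\end{align*}
Fix $b$ with $w_{ab}\ne0$. By (R3), we can choose $k,l$ so that the term of $b$ in the sum equals $4|w_{ab}|$ and the other terms vanish. This is a contradiction, so $S=\emptyset$.

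Thus $g$ is a sum of functions of disjoint sets of variables, one for each cluster of $U$ and one for all the clusters of $Z$. Every observation minimizes each of them. It follows that $g(y^\sigma)=0$, and so $y^\sigma\in\F_A$.

\medskip\noindent{\bf Step 5: the clusters on $\F_V$.} Let $a\in U$. By (R1), a sequence of active blocks leads from some leaf of its cluster to the root. Let $u_1,\ldots,u_N$ be the first vertices of this leaf block, and $u_1',\ldots,u_N'$ those of its pendant block. Put $z_{a,k}=\one(x_{u_k}=1)$ and $z'_{a,k}=\one(x_{u'_k}=1)$.

The functions $(z_{a,k}-z'_{a,k})^2$ and $z_{a,k}z'_{a,l}$, $k\ne l$, belong to $K_V$. On $\F_V$, we therefore have $z_{a,k}=z'_{a,k}$ and $\sum_kz_{a,k}\le1$. Lemma \ref{basic}(3.), applied to $1-\sum_kz_{a,k}$, shows that this sum equals $1$. For $x\in\F_V$, let $\sigma_a(x)$ be the unique $k$ with $z_{a,k}=1$.

Call a vertex $u$ of the cluster \emph{locked} if $x_u=\xi_u(\sigma_a(x))$ for all $x\in\F_V$. We have just seen that the $u'_k$ are locked. Suppose that $B$ is a set of locked vertices whose columns span $\R^N$, and that a vertex $v$ of the cluster is adjacent to all of $B$. Write $\xi_v=\sum_{u\in B}\beta_u\xi_u$. On $\F_V$, we have $\sum_{u\in B}\beta_ux_u=\xi_v(\sigma_a(x))=\pm1$. The function
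$$1-x_v\sum_{u\in B}\beta_ux_u\ \in\ \Omega_V$$
is thus nonnegative on $\F_V$, and it vanishes at the observations. By Lemma \ref{basic}(3.), $v$ is locked. We apply this block by block, from the leaf to the root and then along the path. We conclude that
\begin{equation}\label{lock}
x_{ab}=\xi_{ab}(\sigma_a(x))\quad\mbox{for all }x\in\F_V,\ a\in U,\ b\sim a.
\end{equation}

\medskip\noindent{\bf Step 6: the global constraint.} For $\sigma\in[N]^U$, let $Q(\sigma)=\sum\phi_{ab}(\sigma_a,\sigma_b)$, where the sum is over the edges of $H$ inside $U$. Let $\delta(\sigma)$ be the number of these edges with $\sigma_a\ne\sigma_b$. At most $\nu/\Delta^2$ edges meet $Z$, and each contributes at most $N+1$ in absolute value to \eqref{conc}. Hence
\begin{equation}\label{concU}
|Q(\sigma)-e(U)+\delta(\sigma)|\le2T.
\end{equation}
Let $\bar k$ be the constant labelling with value $k$, and put
$$c_k=\frac{Q(\bar k)-e(U)}{|U|},\qquad\Psi(\sigma)=e(U)-Q(\sigma)+\sum_{a\in U}c_{\sigma_a}.$$
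Then $\Psi(\bar k)=0$, and \eqref{concU} gives $|c_k|\le2T/|U|\le4\Delta/N^2$. We claim that $\Psi(\sigma)>0$ when $\sigma$ is not constant. Let $k$ be a most frequent value of $\sigma$, and let $S=\{a\in U:\sigma_a\ne k\}$.

Suppose first that $|S|\ge\nu/(100N)$. For $l\ne k$, the set $S_l=\{a\in U:\sigma_a=l\}$ has at most $\nu/2$ elements. By \eqref{mix} and \eqref{U}, the number of edges from $S_l$ to $U\setminus S_l$ is at least
$$(\Delta-3-2\sqrt\Delta-\Delta/2)|S_l|\ge\Delta|S_l|/4.$$
Summing over $l\ne k$ counts each edge at most twice, so $\delta(\sigma)\ge\Delta|S|/8$. By \eqref{concU},
$$\Psi(\sigma)\ge\delta(\sigma)-4T\ge\nu\Delta\Big(\frac1{800N}-\frac4{N^2}\Big)>0.$$

Suppose now that $0<|S|<\nu/(100N)$. By (R2),
$$\sum_{a\in S}\sum_{b\sim a}\big(\phi_{ab}(k,k)-\phi_{ab}(\sigma_a,k)\big)\ge\tfrac34\Delta|S|.$$
To obtain $Q(\bar k)-Q(\sigma)$ from this sum, we delete the at most $3|S|$ terms with $b\in Z$ and the $2e(S)$ terms with $b\in S$. We then add the term $\phi_{ab}(k,k)-\phi_{ab}(\sigma_a,\sigma_b)$ for each edge inside $S$. All these terms are at most $2N$ in absolute value. By \eqref{mix}, $e(S)\le(\sqrt\Delta+\Delta/(200N))|S|$. Since $\Delta=N^8$, we get
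\begin{align*}
\Psi(\sigma)&=Q(\bar k)-Q(\sigma)+\sum_{a\in S}(c_{\sigma_a}-c_k)\\
&\ge|S|\Big(\frac{3\Delta}4-6N-6N\sqrt\Delta-\frac{3\Delta}{100}-\frac{8\Delta}{N^2}\Big)>0.
\end{align*}
This proves the claim.

Finally, consider the element of $\Omega_V$ given by
$$g(x)=e(U)-\sum_{ab}\langle\xi_{ab},\xi_{ba}\rangle\,x_{ab}x_{ba}+\sum_{a\in U}\sum_{k=1}^Nc_kz_{a,k},$$
where the first sum is over the edges inside $U$. By \eqref{lock}, $g(x)=\Psi(\sigma(x))\ge0$ on $\F_V$. Since $\sigma(x^{(k)})=\bar k$, the function $g$ vanishes at the observations. By Lemma \ref{basic}(3.), it vanishes on $\F_V$, so $\sigma(x)$ is a constant labelling for every $x\in\F_V$. If $y^\sigma\in\F_V$, then $\sigma(y^\sigma)=\sigma$, and $\sigma$ must be constant. $\square$

\end{document}
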